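# The Node Complexity of a Geometric Branch and Bound Method for Robust Maximization of Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of iterations of the geometric branch-and-bound algorithm of Luo and Mehrotra. The algorithm maximizes the minimum of finitely many convex functions over a polytope in $\mathbb R^n$ by splitting cells where two tangent planes cross. For functions with Lipschitz gradients we prove that it stops after $O(\epsilon^{-n/2})$ iterations, although it does not control the shape of its cells. The worst-case number of iterations needed to bring its upper bound within $\epsilon$ of the optimal value is smaller: it is $\epsilon^{-\alpha+o(1)}$ with $\alpha=\max\{n/3,(n-1)/2\}$. On every strongly convex instance with Lipschitz gradients, the algorithm stops after $O(\log(1/\epsilon))$ iterations. Polynomial bounds are also given for nonsmooth functions.

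## 1 Introduction

Let $X\subset\mathbb R^n$ be a polytope and let $f_1,\dots,f_K$ be convex candidate functions. This paper concerns the problem

$$f^*=\max_{x\in X}f(x),\qquad f(x)=\min_{k\in[K]}f_k(x).\tag{RM}$$

Luo and Mehrotra [6] proposed a generalized geometric branch-and-bound algorithm (G2B2) for (RM). A node of G2B2 carries a polytope and one tangent plane of each candidate function. To branch, the algorithm takes a new tangent plane at a point of largest approximation error, and cuts the polytope where the old and the new plane cross. The convergence theorem of [6] states that the algorithm is finite. We ask how large its tree is.

### 1.1 Motivation

Two standard arguments give rates for methods of this kind, and neither applies to G2B2.

The first is a packing argument. If every tangent plane is used on all of $X$, then the tangent points are well separated. In G2B2 a plane is used only below the node that created it. Separation therefore holds along each path, which bounds the depth of the tree but gives only an exponential bound on its size.

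The second is a volume argument, which needs well-shaped cells. Nothing in G2B2 prevents thin cells, and even cells of volume zero occur (see Numerical Instance 1). It is thus not evident that the tree has size polynomial in $1/\epsilon$, even in the plane.

### 1.2 Contributions

Let $T$ be the number of iterations until G2B2 stops with tolerance $\epsilon$. Let $N\le T$ be the number of iterations until its upper bound is first at most $f^*+\epsilon$. For fixed $X$ and $K$, and candidate functions with Lipschitz gradients, we prove the following.

1. $T=O(\epsilon^{-n/2})$ (Theorem 2.1). The bound holds even without pruning, and in that setting its order is optimal among all partitions into cells with affine approximations.
2. The worst-case exponent of $N$ is exactly $\alpha=\max\{n/3,(n-1)/2\}$ (Theorems 3.1 and 3.2). It equals $\frac13,\frac23,1,\frac32,2,\dots$ for $n=1,2,3,4,5,\dots$. The same holds for $T$ if the algorithm starts with an $\epsilon/2$-optimal incumbent.
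3. If the candidate functions are strongly convex, then $T=O(\log(1/\epsilon))$, with a constant depending on the instance (Theorem 4.1). No incumbent or nondegeneracy assumption is needed. This covers positive definite quadratics, and hence the space filling problem of [6] with squared Euclidean distances.

The first two upper bounds extend, with larger exponents, to all Lipschitz convex functions. To our knowledge no rate was previously known for G2B2.

### 1.3 Organization of this paper

Related work is discussed in Section 1.4. Section 2 states the algorithm and bounds the size of its tree. Section 3 determines the exponent of $N$. Section 4 treats strongly convex functions, and Section 5 lists what remains open.

### 1.4 Literature review

#### 1.4.1 Polyhedral approximation of convex functions

The order $\epsilon^{-n/2}$ for approximating a convex body in $\mathbb R^{n+1}$ goes back to Dudley [2]. Rote [9] showed that the sandwich algorithm, which recursively splits intervals, attains it for $n=1$. In higher dimensions, Kamenev [4] gave rates for greedy approximation. Pirani and Ulus [8] and Pirani [7] gave rates for tangent-plane refinement in DC programming. These multivariate results concern a single global polyhedral model. Theorem 2.1 shows that for smooth functions the optimal order survives when each cell is refined independently of all others.

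#### 1.4.2 Node counts in global optimization

Du and Kearfott [1], Wechsung, Schaber and Barton [12], and Kannan and Barton [5] estimate the number of boxes that spatial branch-and-bound retains near an optimum. Such estimates customarily take the incumbent to be optimal, which corresponds to our quantity $N$. The benefit of linear growth at the optimum, used in Section 4, is also known there [5]. These analyses count boxes of a given width and do not cover the cells of G2B2.

We count cells through the total intrinsic volumes of the cuts. Such totals have been studied for random cell divisions by Schreiber and Thäle [11]. Here the cuts may be adversarial, and a bound on the distance from each cut to its new tangent point takes the place of randomness.

## 2 The Size of the G2B2 Tree

**Assumption 1.** The polytope $X$ is full-dimensional, has $m$ facets and has diameter at most $1$. Each $f_k:\mathbb R^n\to\mathbb R$ is convex, and for some $q\in[1,2]$,

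$$\|p-p'\|\le\|x-x'\|^{q-1}\qquad\text{for all }x\ne x',\ p\in\partial f_k(x),\ p'\in\partial f_k(x').$$

The case $q=2$ is that of Lipschitz gradients, and $q=1$ is that of Lipschitz functions. If $X$ has diameter $D$ and the right-hand side carries a factor $\beta$, then by scaling our bounds hold with $\epsilon/(\beta D^q)$ in place of $\epsilon$. Throughout, $0<\epsilon\le1/2$, and $\mathbb B(x,r)$ is the closed Euclidean ball.

### 2.1 An outline of the G2B2 algorithm

We write $P$ both for a node and for its polytope, called its cell. The node carries tangent planes $\ell^P_k$ of $f_k$, taken at points of $X$ that need not lie in $P$. Put

$$g^P_k=f_k-\ell^P_k\ge0,\qquad v^P_k=\max_{x\in P}g^P_k(x),\qquad e[P]=\max_k v^P_k.$$

The convex maximization oracle has accuracy $\tau\in[0,\epsilon/3]$. It supplies numbers $w^P_k\in[v^P_k,v^P_k+\tau]$, an index $k_P$, and a point $z_P\in P$ with $g^P_{k_P}(z_P)\ge e[P]-\tau$. In [6] one symbol denotes both $\tau$ and $\epsilon$. We separate them because $\tau$ may be added to every upper bound.

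The upper bound at $P$ is the value of the linear program

$$U[P]=\max_{x\in P}\min_k\big(\ell^P_k(x)+w^P_k\big),$$

and $x^P$ denotes the maximizer found.

**Algorithm 1 (G2B2 [6]).** Start with the root $X$, initial tangent planes, and optionally a feasible incumbent.

1. Let $U$ be the largest $U[P]$ over the leaves. Let $L$ be the largest value of $f$ at the incumbent and at the points $x^P$ found so far. Stop if $U-L\le\epsilon$.
2. Select a leaf $P$ with $U[P]=U$. Let $\psi_P$ be a tangent plane of $f_{k_P}$ at $z_P$, and put $\lambda_P=\psi_P-\ell^P_{k_P}$.
3. Create the children $P^+=P\cap\{\lambda_P\ge0\}$ and $P^-=P\cap\{\lambda_P\le0\}$, discarding an empty one. They inherit the planes of $P$, except that $\psi_P$ replaces $\ell^P_{k_P}$ in $P^+$. Go to Step 1.

A leaf with $U[P]\le L$ is never selected, so we keep pruned nodes as leaves. The leaves then cover $X$, and $L\le f^*\le U$. In particular $N\le T$. Ties are broken arbitrarily. All estimates below refer to the tree after an arbitrary finite number of iterations.

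Put $\delta_i=2^{-i}$. A node has *scale* $i$ if $\delta_{i+1}^q<e[P]\le\delta_i^q$, and scale $\infty$ if $e[P]=0$. Let $\mathcal L_i$ be the set of branched nodes of scale $i$.

**Lemma 2.1.** *The following properties hold.*

*(a) If $P'$ is a proper descendant of $P$, then on $P'$ we have $\ell^{P'}_k\ge\ell^P_k$ for all $k$, and $\ell^{P'}_{k_P}\ge\psi_P$. Moreover $e[P']\le e[P]\le1$.*

*(b) Every node satisfies $U[P]\le f(x^P)+e[P]+\tau$. Every branched node satisfies $e[P]>2\epsilon/3$ and $\lambda_P(z_P)\ge e[P]/2$.*

*(c) Let $g=g^P_k$, $\delta>0$ and $g(x)\le\delta^q$. Then $\|p\|\le2\delta^{q-1}$ for all $p\in\partial g(x)$, and $g\le4\delta^q$ on $\mathbb B(x,\delta)$.*

*(d) If $P\in\mathcal L_i$, then $\lambda_P(z_P)\ge\delta_i^q/8$, and $H_P=\{\lambda_P=0\}$ is a hyperplane at distance at least $\delta_i/16$ from $z_P$.*

*Proof.* (a) On either child, the plane used for $f_{k_P}$ equals $\max\{\ell^P_{k_P},\psi_P\}$. This gives the monotonicity claims by induction. A tangent plane at $c\in X$ with slope $p$ has error at most $(p'-p)^\top(x-c)\le1$ at $x\in X$, where $p'\in\partial f_k(x)$.

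(b) The first claim follows from $\ell^P_k\le f_k$. A branched node has $U[P]-f(x^P)\ge U-L>\epsilon$, so $e[P]>\epsilon-\tau\ge2\epsilon/3\ge2\tau$. Hence $\lambda_P(z_P)\ge e[P]-\tau\ge e[P]/2$.

(c) Convexity and Assumption 1 give

$$0\le g(y)\le g(x)+p^\top(y-x)+\|y-x\|^q\qquad\text{for all }y.$$

If $p\neq0$, the choice $y=x-\delta p/\|p\|$ gives the first claim. The same inequality then gives the second.

(d) The first claim follows from (b) and $e[P]>\delta_i^q/4$. The function $\lambda_P$ is nonpositive at the old tangent point, so it is not constant. Its gradient lies in $\partial g^P_{k_P}(z_P)$ and has norm at most $2\delta_i^{q-1}$ by (c). ∎

### 2.2 Counting nodes by intrinsic volumes

For a compact convex set $Y$, let $V_0(Y),\dots,V_n(Y)$ be its intrinsic volumes [10]. They are monotone and invariant under rigid motions, and $V_j$ is homogeneous of degree $j$. They vanish on the empty set, $V_0=1$ on nonempty sets, and $V_n$ is the volume. In this section $C$ denotes constants depending only on $n$. We use three standard facts.

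- **(V1)** By Crofton's formula, there is a measure on the $(n-j)$-dimensional flats under which the flats meeting $Y$ have measure $V_j(Y)$, for every $Y$.
- **(V2)** If $\Delta_j(Y)$ is the largest $j$-volume of a simplex with $j+1$ vertices in $Y$, then $\Delta_j(Y)\le V_j(Y)\le C\Delta_j(Y)$. Indeed, by Kubota's formula $V_j(Y)$ is a multiple of the mean volume of the $j$-dimensional projections of $Y$. A convex body in $\mathbb R^j$ has at most $j^j$ times the volume of its largest simplex.
- **(V3)** $Y$ can be covered by $C\sum_jV_j(Y)r^{-j}$ sets of diameter at most $r$. This follows from Steiner's formula and a maximal packing of balls.

Define the *base* and the *cap* of a branched node by

$$B_P=P\cap H_P,\qquad D_P=\{x\in P:\lambda_P(x)\ge\lambda_P(z_P)/2\}.$$

For a closed convex set $W$, put

$$S_j(i,W)=V_j(X\cap W)+\sum_{i'\le i}\ \sum_{P\in\mathcal L_{i'}}V_j(B_P\cap W).$$

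An *antichain* is a set of nodes none of which is an ancestor of another. A *chain* is a set of nodes lying on one path from the root.

**Lemma 2.2.** *Let $0\le j\le n$, and let $\mathcal A$ be an antichain of nodes of scale at most $i$. Then*

$$\sum_{P\in\mathcal A}V_j(P\cap W)\le S_j(i,W),\tag{1}$$

$$\sum_{P\in\mathcal L_i}V_j(D_P\cap W)\le CK\,S_j(i,W).\tag{2}$$

*Proof.* Let $E$ be a closed convex set meeting $X$. The nodes of scale at most $i$ that meet $E$ form a subtree $\mathcal T_E$, closed under taking ancestors. Call a branched node of $\mathcal T_E$ *splitting* if its base meets $E$, and let $s$ be the number of splitting nodes.

At any other branched node of $\mathcal T_E$, the function $\lambda_P$ has one strict sign on $P\cap E$. Only one child then meets $E$, and it does so in the same set $P\cap E$. Hence at most $1+s$ members of $\mathcal A$ meet $E$.

Deleting the splitting nodes leaves at most $2s+1$ paths. Along each of them the set $Q=P\cap E$ is constant. Let $y$ be the centroid of $Q$ in its affine hull. Recall that an affine function that is nonnegative on $Q$ takes at $y$ at least $1/(n+1)$ of its maximum on $Q$.

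Suppose that $P\in\mathcal L_i$ lies on the path and $D_P$ meets $E$. Then $\lambda_P>0$ on $Q$ and $\max_Q\lambda_P\ge\delta_i^q/16$, so

$$\lambda_P(y)\ge\frac{\delta_i^q}{16(n+1)}.$$

The quantity $\sum_kg^P_k(y)$ is nonnegative, does not increase along the path, and is at most $K\delta_i^q$ at nodes of scale $i$. It drops by $\lambda_P(y)$ from $P$ to $P^+$. So each path contains at most $16(n+1)K$ such nodes. In total, at most $CK(1+s)$ caps of nodes in $\mathcal L_i$ meet $E$.

Apply both counts to $E=F\cap W$, and integrate over the $(n-j)$-flats $F$ that meet $X\cap W$. By (V1) the integral of $1+s$ is $S_j(i,W)$, and we obtain (1) and (2). ∎

### 2.3 The iteration bound

Lemma 2.2 bounds caps by bases. We now bound bases by caps in the next dimension. Let $P\in\mathcal L_i$, and let $B\subset B_P$ be nonempty, compact and convex. Put

$$Y=\operatorname{conv}(B\cup\{z_P\}),\qquad Y'=\tfrac12(Y+z_P).$$

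Then $Y'\subset Y\cap D_P$. Joining a largest $j$-simplex of $B$ to $z_P$, and using (V2) and Lemma 2.1(d), we get

$$V_j(B)\le C\delta_i^{-1}V_{j+1}(Y'),\qquad0\le j<n.\tag{3}$$

**Proposition 2.1.** *For all $i\ge0$ and $0\le j\le n$,*

$$S_j(i,\mathbb R^n)\le C(K/\delta_i)^{n-j},\qquad|\mathcal L_i|\le CK^{n+1}\delta_i^{-n}.$$

*Proof.* We use downward induction on $j$. Bases have volume zero, which settles $j=n$. For $j<n$, inequalities (3) and (2) give

$$\sum_{P\in\mathcal L_i}V_j(B_P)\le C\delta_i^{-1}\sum_{P\in\mathcal L_i}V_{j+1}(D_P)\le CK\delta_i^{-1}S_{j+1}(i,\mathbb R^n)\le C(K/\delta_i)^{n-j}.$$

Summing this geometric series over the scales and adding $V_j(X)\le C$ completes the induction. Every cap is nonempty, so (2) with $j=0$ gives the bound on $|\mathcal L_i|$. ∎

**Theorem 2.1.** *Under Assumption 1, Algorithm 1 stops after $T\le CK^{n+1}\epsilon^{-n/q}$ iterations, where $C$ depends only on $n$.*

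*Proof.* By Lemma 2.1(b), $\mathcal L_i$ is empty unless $\delta_i^q>2\epsilon/3$. Sum the bound of Proposition 2.1 over these $i$. ∎

The selection and stopping rules entered only through the inequality $e[P]>2\epsilon/3$. The same bound therefore holds if one branches every node with $e[P]>\epsilon$, and so approximates all candidate functions on all of $X$. For $q=2$ this order is optimal: a convex cell on which $\|x\|^2/2$ is within $\epsilon$ of an affine function has diameter $O(\sqrt\epsilon)$.

## 3 The Worst-case Exponent of the G2B2 Algorithm

We show that a node whose upper bound is too large must be long compared with its distance from one of a bounded number of hyperplanes. We first count such nodes. In Sections 3.1 and 3.2, $\eta\in(0,1)$ is fixed and $C$ may depend on $n,K,m,\eta$.

### 3.1 Nodes near a hyperplane

Fix a hyperplane with signed distance function $a$, and let $W_t=\{x:|a(x)|\le t\}$. The difficulty in localizing Proposition 2.1 is that a base may meet $W_t$ while its cap is far away.

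**Lemma 3.1.** *For $1\le j\le n$ and $t\ge\delta_i$, we have $S_j(i,W_t)\le Ct^{1-\eta}\delta_i^{j-n}$.*

*Proof.* Let $\Gamma_j$ be the supremum of $S_j(i,W_t)/(t^{1-\eta}\delta_i^{j-n})$ over $i\ge0$ and $t\ge\delta_i$. Since $V_n(X\cap W_t)\le C\min\{t,1\}$, we have $\Gamma_n\le C$.

Let $1\le j<n$ and assume $\Gamma_{j+1}\le C$. The denominator is now at least $1$ and the tree is finite, so $\Gamma_j<\infty$.

Take $P\in\mathcal L_i$ with $B=B_P\cap W_t\neq\emptyset$, and form $Y$ and $Y'$ as in Section 2.3. With $r=|a(z_P)|$, we have $Y'\subset D_P\cap W_{\max\{r,t\}}$. We claim that if $r>0$, then

$$V_j(B)\le\frac Cr\,V_{j+1}(Y')+\frac{Ct}r\,V_j(Y').\tag{4}$$

Let $\sigma$ be a largest $j$-simplex in $B$, with vertices $y_0,\dots,y_j$. We may assume that it has positive volume. Let $z'$ be the projection of $z_P$ onto its affine hull.

- If $\|z_P-z'\|\ge r/2$, then joining $\sigma$ to $z_P$ gives $\Delta_{j+1}(Y)\ge r\Delta_j(B)/(2j+2)$.
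- Otherwise $|a(z')|\ge r/2$. Write $z'=\sum_s\theta_sy_s$ with $\sum_s\theta_s=1$. Since $|a(y_s)|\le t$, some $s$ has $|\theta_s|\ge r/((2j+2)t)$. Replacing $y_s$ by $z'$ multiplies the volume of $\sigma$ by $|\theta_s|$, and replacing it by $z_P$ gives at least as much. Thus $\Delta_j(Y)\ge r\Delta_j(B)/((2j+2)t)$.

In both cases (4) follows from (V2).

Fix $\Lambda\ge1$, and put $r_b=2^b\Lambda t$ for integers $b\ge1$. Use (3) for the nodes with $r\le\Lambda t$, and (4) for those with $r_b/2<r\le r_b$. By (2) and $\delta_i\le t$,

$$\begin{aligned}\sum_{P\in\mathcal L_i}V_j(B_P\cap W_t)&\le C\Gamma_{j+1}(\Lambda t)^{1-\eta}\delta_i^{j-n}+C\sum_{b\ge1}r_b^{-\eta}\big(\Gamma_{j+1}\delta_i+\Gamma_jt\big)\delta_i^{j-n}\\&\le C\big(\Lambda\Gamma_{j+1}+\Lambda^{-\eta}\Gamma_j\big)\,t^{1-\eta}\delta_i^{j-n},\end{aligned}$$

where $C$ does not depend on $\Lambda$.

For a scale $i'\le i$, apply this bound with the larger width $t'=2^{i-i'}t\ge\delta_{i'}$. Because $j\le n-1$,

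$$(t')^{1-\eta}\delta_{i'}^{j-n}\le2^{-\eta(i-i')}\,t^{1-\eta}\delta_i^{j-n}.$$

Summing over $i'$ and adding $V_j(X)\le C$ gives

$$\Gamma_j\le C\big(1+\Lambda\Gamma_{j+1}+\Lambda^{-\eta}\Gamma_j\big).$$

Choose $\Lambda$ with $C\Lambda^{-\eta}\le1/2$. Then $\Gamma_j$ is bounded by a constant. ∎

Together with (1), this lemma controls antichains. The next one controls chains.

**Lemma 3.2.** *Let $P\in\mathcal L_i$ have diameter at least $\omega>0$. A chain in $\mathcal L_i$ that starts at $P$ has at most*

$$C(i+1)\,\frac{\delta_i}{\omega}\sum_{j=1}^nV_j(P)\,\delta_i^{-j}$$

*nodes.*

*Proof.* Write $\delta=\delta_i$. It suffices to count the nodes of the chain that refine one fixed function $f_k$. Let $z_1,z_2,\dots$ be their new tangent points, in order, and let $\psi_1,\psi_2,\dots$ be the new planes. Put $g=g^P_k$ and $p_b=\nabla\psi_b-\nabla\ell^P_k\in\partial g(z_b)$. For $b<c$, Lemma 2.1(a),(d) and convexity give

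$$\delta^q/8\le f_k(z_c)-\psi_b(z_c)\le(p_c-p_b)^\top(z_c-z_b).\tag{5}$$

Take $y,y'\in P$ with $y'-y=\omega u$ and $\|u\|=1$. Let $\pi$ be the orthogonal projection along $u$. Given $y_0,\dots,y_j\in P$, consider the simplex with vertices $(y+y_s)/2$, for $0\le s\le j$, and $(y'+y_0)/2$. It lies in $P$, and its volume is $2^{-j-1}\omega/(j+1)$ times that of the simplex with vertices $\pi y_s$. Hence $V_j(\pi P)\le CV_{j+1}(P)/\omega$.

By (V3), $\pi P$ is covered by $C(\delta/\omega)\sum_{j\ge1}V_j(P)\delta^{-j}$ sets of diameter at most $\delta/64$. It remains to show that at most $C(i+1)$ of the points $z_b$ project into any one of these sets.

For these points put $s_b=u^\top z_b$. Let $s^-$ and $s^+$ be the smallest and largest of the $s_b$, and let

$$\rho_b=\delta/2+\min\{s_b-s^-,\,s^+-s_b\}\in[\delta/2,1].$$

The points $z_b+(s^\pm-s_b)u$ lie within $\delta/64$ of $P$. Since $P$ is convex, the points $z_b\pm\rho_bu$ lie within $\delta$ of $P$, and $g\le4\delta^q$ there by Lemma 2.1(c). As $g(z_b)\ge0$, this gives $|p_b^\top u|\le4\delta^q/\rho_b$. We also have $\|p_b\|\le2\delta^{q-1}$.

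Splitting $z_c-z_b$ in (5) into its components across and along $u$ now gives

$$\frac18\le\frac1{16}+4|s_c-s_b|\Big(\frac1{\rho_b}+\frac1{\rho_c}\Big).$$

Thus $|s_c-s_b|\ge\min\{\rho_b,\rho_c\}/128$. The numbers $s_b$ with $\rho\le\rho_b<2\rho$ lie in two intervals of length $\rho$, so there are boundedly many of them. At most $i+2$ such ranges cover $[\delta/2,1]$. ∎

**Proposition 3.1.** *Let $t\ge\delta_i$ and $\omega>0$. The number of nodes $P\in\mathcal L_i$ with $P\subset W_t$ and $\operatorname{diam}P\ge\omega$ is at most*

$$C(i+1)^2\,t^{1-\eta}\delta_i^{1-n}/\omega.$$

*Proof.* Define the height of such a node as the largest size of a chain of such nodes that starts at it. The nodes of height $h$ form an antichain $\mathcal A_h$. By Lemma 3.2, inequality (1) and Lemma 3.1,

$$h|\mathcal A_h|\le C(i+1)\frac{\delta_i}\omega\sum_{j=1}^n\delta_i^{-j}S_j(i,W_t)\le C(i+1)\,t^{1-\eta}\delta_i^{1-n}/\omega.$$

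Divide by $h$ and sum over $h\le|\mathcal L_i|\le C2^{in}$. ∎

### 3.2 The upper bound

The sets $Z_k=\{x\in X:f_k(x)\le f^*\}$ are compact and convex, and they cover $X$. We shrink them to polytopes that still cover $X$. Choosing a point in every nonempty intersection is a familiar device for nerves of convex sets; see, for example, [3].

**Lemma 3.3.** *There is a family of at most $C$ hyperplanes, each meeting $X$, with the following property. If $x\in X$ is at distance $d$ from their union, then for some $k$ we have $f_k\le f^*$ on $\mathbb B(x,d)$.*

*Proof.* For each face $F$ of $X$, including $X$ itself, and each nonempty $I\subset[K]$, choose a point $y_{F,I}\in F\cap\bigcap_{k\in I}Z_k$ if this set is nonempty. Let $Q_k=\operatorname{conv}\{y_{F,I}:k\in I\}$. Then $Q_k\subset Z_k$, and $Q_k$ has at most $2^{m+K}$ vertices. We claim that the $Q_k$ cover $X$.

Triangulate $X$. For a simplex $\sigma$, let $F(\sigma)$ be the smallest face of $X$ containing it, and let $I(\sigma)=\{k:Z_k\cap\sigma\ne\emptyset\}$, which is nonempty. Finitely many compact sets with empty intersection cannot all be met by an arbitrarily small set. So if the triangulation is fine enough, $y_{F(\sigma),I(\sigma)}$ is defined for every $\sigma$.

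Send the barycenter of $\sigma$ to this point, and extend affinely over the barycentric subdivision. This gives a continuous map $\phi:X\to X$ that sends each face into itself. The straight-line homotopy from $\phi$ to the identity keeps $\partial X$ in $\partial X$. Hence $\phi$ has degree one and is onto.

A simplex of the subdivision corresponds to a sequence $\sigma_0\subset\dots\subset\sigma_r$. Any $k\in I(\sigma_0)$ belongs to every $I(\sigma_s)$, so the image of this simplex lies in $Q_k$. The claim follows.

Take the facet hyperplanes of each full-dimensional $Q_k$, and one hyperplane containing each other nonempty $Q_k$. If $x\in Q_k$, then $\mathbb B(x,d)\subset Q_k\subset Z_k$. ∎

**Theorem 3.1.** *Let Assumption 1 hold, and put*

$$\alpha_q=\max\Big\{\frac n{q+1},\ \frac{n-1}q\Big\}.$$

*For every $\eta>0$, Algorithm 1 branches at most $C\epsilon^{-\alpha_q-\eta}$ nodes with $U[P]>f^*+\epsilon/2$, where $C$ depends only on $n,K,m,\eta$. Consequently $N\le C\epsilon^{-\alpha_q-\eta}$. The same bound holds for $T$ if the initial incumbent has value at least $f^*-\epsilon/2$.*

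*Proof.* We may assume $\eta<1$. Let $P\in\mathcal L_i$ satisfy $U[P]>f^*+\epsilon/2$, and write $\delta=\delta_i$ and $x=x^P$. Take $d$ and $k$ from Lemma 3.3, and abbreviate $\ell=\ell^P_k$, $g=g^P_k$ and $v=v^P_k$.

Since $U[P]\le\ell(x)+v+\tau$, we have $\ell(x)+v>f^*+\epsilon/6$. Together with $v\le\delta^q$ and $f_k(x)\le f^*$, this gives

$$\ell(x)\ge f^*-\delta^q,\qquad v-g(x)>\epsilon/6.\tag{6}$$

On $\mathbb B(x,d)$ we have $\ell\le f_k\le f^*$. For $y$ in this ball it follows that

$$\ell(y)=2\ell(x)-\ell(2x-y)\ge f^*-2\delta^q,$$

and so $g(y)\le2\delta^q$. With Lemma 2.1(c), we conclude that $0\le g\le4\delta^q$ on $\mathbb B(x,\rho)$, where $\rho=\max\{d,\delta\}$.

If $\operatorname{diam}P\le\rho$, convexity of $g$ gives $v-g(x)\le4\delta^q\operatorname{diam}P/\rho$. By (6),

$$\operatorname{diam}P\ge\kappa\rho,\qquad\kappa=\frac{\epsilon}{24\delta^q}.$$

Since $\kappa<1$ by Lemma 2.1(b), this also holds if $\operatorname{diam}P>\rho$.

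Let $t$ be the least integer power of two with $t\ge2\max\{\rho,\operatorname{diam}P\}$. Then $\delta\le t\le2$ and $\operatorname{diam}P\ge\kappa t/4$. Moreover $P$ lies in the slab $W_t$ around the hyperplane nearest to $x$.

There are at most $C(i+1)$ choices of the hyperplane and of $t$. By Propositions 3.1 and 2.1, the number of nodes under consideration at scale $i$ is at most

$$C(i+1)^3\delta^{-\eta}\min\Big\{\delta^{-n},\ \frac{\delta^{q+1-n}}\epsilon\Big\}.$$

If $\delta\ge\epsilon^{1/(q+1)}$, the first term in the minimum is at most $\epsilon^{-n/(q+1)}$. Otherwise $\delta$ lies between $(2\epsilon/3)^{1/q}$ and $\epsilon^{1/(q+1)}$. The second term is monotone in $\delta$, and at these endpoints it is at most $C\epsilon^{-(n-1)/q}$ and $\epsilon^{-n/(q+1)}$, respectively. So the minimum is always at most $C\epsilon^{-\alpha_q}$.

Use this estimate with $\eta/2$ in place of $\eta$, and sum over the $O(\log(1/\epsilon))$ scales. This proves the first claim.

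Each of the first $N$ iterations branches a node with $U[P]>f^*+\epsilon$. With an incumbent as stated, every branched node has $U[P]>L+\epsilon\ge f^*+\epsilon/2$. The other two claims follow. ∎

### 3.3 Matching lower bounds

The lower bounds exploit the fact that G2B2 refines the function with the largest error, whether or not it limits the upper bound. We work on the unit cube, which satisfies Assumption 1 after a scaling that changes only constants.

**Theorem 3.2.** *For every $n\ge1$ there is $c>0$ with the following property. For every sufficiently small $\epsilon$, there are two convex functions with $1$-Lipschitz gradients, and initial tangent planes, such that every run of Algorithm 1 on $X=[0,1]^n$ has*

$$N\ge c\,\epsilon^{-\max\{n/3,\,(n-1)/2\}}.$$

*This holds even with an exact oracle and an optimal incumbent.*

*Proof.* Let $J$ be $\{2,\dots,n\}$ or $[n]$, and let $0<\gamma\le1/2$. Define

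$$f_1(x)=\gamma\max\{x_1-\tfrac12,0\}^2,\qquad f_2(x)=\tfrac12\|x_J\|^2+(2n+4)(\tfrac12-x_1)-\tfrac n2.$$

On $X$ we have $f_1=0$ for $x_1\le1/2$ and $f_2\le0$ for $x_1\ge1/2$. On $R=\{x\in X:x_1\le1/4\}$ we have $f_2\ge1$. Hence $f^*=0$. Take the initial planes at $(1,\dots,1)$. The plane of $f_1$ is $\ell(x)=\gamma(x_1-3/4)$, and its error on $X$ is at most $\gamma$.

Consider the tree after $N$ iterations. It has at most $N+1$ leaves, all with $U[P]\le\epsilon$. The error of a tangent plane of $f_2$ at $z$ is $\|(x-z)_J\|^2/2$. So the projection $P_J$ of any cell to the coordinates in $J$ satisfies

$$\operatorname{diam}P_J\le\sqrt{8e[P]}.\tag{7}$$

Call a leaf *old* if none of its ancestors refined $f_1$. By Lemma 2.1(a),(b), a leaf that is not old has $e[P]\le2\gamma$. For an old leaf $P$ and $x,y\in P\cap R$,

$$\ell^P_1(x)+w^P_1\ge\ell(x)-\ell(y)=\gamma(x_1-y_1),\qquad\ell^P_2(x)+w^P_2\ge f_2(x)\ge1.$$

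Since $U[P]\le\epsilon$, the set $P\cap R$ has width at most $\epsilon/\gamma$ in the direction $x_1$.

*The exponent $(n-1)/2$, for $n\geq2$.* Take $J=\{2,\dots,n\}$ and $\gamma=8\epsilon$. The cuts made for $f_2$ do not involve $x_1$. An old leaf would therefore equal $[0,1]\times P_J$, and its width in $R$ would be $1/4>\epsilon/\gamma$. So no leaf is old. By (7), the sets $P_J$ have diameter $O(\sqrt\epsilon)$. They cover $[0,1]^{n-1}$, so there are $\Omega(\epsilon^{-(n-1)/2})$ leaves.

*The exponent $n/3$.* Take $J=[n]$ and $\gamma=\epsilon^{2/3}$. Put $\delta=M\epsilon^{1/3}$ for a constant $M\ge2$. The leaves with $e[P]>\delta^2$ are old. By (1) and Proposition 2.1, they satisfy $\sum V_{n-1}(P)\le C/\delta$, where $C$ depends only on $n$.

A projection of $P$ to a hyperplane has $(n-1)$-volume at most $V_{n-1}(P)$, and each of these leaves has width at most $\epsilon^{1/3}$ in $R$. Together they cover a volume of at most $C\epsilon^{1/3}/\delta=C/M$ in $R$. Choose $M\ge8C$. The remaining leaves then cover a volume of at least $1/8$, and have diameter at most $3\delta$ by (7). So there are $\Omega(\epsilon^{-n/3})$ leaves. ∎

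Adding constant functions $f_k\equiv1$ extends the theorem to every $K\ge2$. The instances above depend on $\epsilon$. For $n\ge3$, a single quadratic instance already attains the worst-case exponent.

**Numerical Instance 1.** Let $n\ge2$, $X=[0,1]^n$ and $\tau=0$. Take the initial planes at the origin, and let

$$f_1(x)=(x_1+\tfrac23)^2,\qquad f_2(x)=(x_1-\tfrac43)^2,\qquad f_3(x)=9+x_2^2+\dots+x_n^2.$$

Then $f^*=1$, attained where $x_1=1/3$. Every cell is a product $I\times P'$ with $I$ an interval. For $k=1,2$, the error of the current plane of $f_k$ has the form $(x_1-c_k)^2$.

If $1/3\in I$, then $I$ is a dyadic interval, say of length $s$, and each $c_k$ is an endpoint of $I$ or of its dyadic parent. This follows by induction:

- Refining $f_3$ changes neither $I$ nor $c_1,c_2$.
- If $f_k$ is refined and $c_k\notin I$, its error is $4s^2$ and the cut passes through an endpoint of $I$. One child has volume zero. The other keeps $I$, and $c_k$ becomes an endpoint of $I$.
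- If $f_k$ is refined and $c_k\in I$, then $e[P]=s^2$. So both $c_1$ and $c_2$ are endpoints of $I$, and the cut halves $I$.

The point $1/3$ divides $I$ in the ratio $1:2$ or $2:1$. Evaluating the linear program at $x_1=1/3$ gives

$$U[P]\ge1+\min\{s^2-(2s/3)^2,\ 4s^2-(5s/3)^2\}=1+5s^2/9.$$

When $U\le1+\epsilon$, every leaf with $1/3\in I$ thus has $s^2\le9\epsilon/5<1$. Its interval was produced by a halving at a node of error $4s^2\le8\epsilon$. The error of $f_3$ is then at most $8\epsilon$, so $P'$ lies in a ball of radius $\sqrt{8\epsilon}$. These sets $P'$ cover $[0,1]^{n-1}$, and therefore $N=\Omega(\epsilon^{-(n-1)/2})$.

## 4 Linear Convergence for Strongly Convex Candidate Functions

In this section $q=2$ and every $f_k$ is $\mu$-strongly convex for some $\mu>0$. Constants may depend on $X$ and the $f_k$, but not on $\epsilon$ or on the run. We first note that linear growth at the optimum is automatic.

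**Lemma 4.1.** *The set $X^*$ of maximizers of (RM) is finite, and there is $\kappa>0$ such that $f(x)\le f^*-\kappa\operatorname{dist}(x,X^*)$ on $X$.*

*Proof.* Let $x^*\in X^*$ and $I=\{k:f_k(x^*)=f^*\}$. Every feasible unit direction $u$ at $x^*$ satisfies $\min_{k\in I}\nabla f_k(x^*)^\top u<0$. Otherwise a short step along $u$ would raise every $f_k$ with $k\in I$ above $f^*$, by strict convexity, while the other functions stay above $f^*$.

Since $X$ is a polytope, these directions form a compact set. So for some $\kappa'>0$,

$$f(x)\le f^*-\kappa'\|x-x^*\|+\|x-x^*\|^2/2\qquad\text{on }X.$$

Thus the points of the compact set $X^*$ are isolated, and the claimed inequality holds near each of them. Away from them it follows by compactness. ∎

**Theorem 4.1.** *If Assumption 1 holds with $q=2$ and all candidate functions are strongly convex, then $T\le C\log(1/\epsilon)$.*

*Proof.* It suffices to show that $|\mathcal L_i|\le C$ for every $i$. Put $\delta=\delta_i$ and $r=2/\kappa$. By Proposition 2.1 we may assume that $r\delta\le\mu/16$.

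A node $P\in\mathcal L_i$ has $U[P]\ge f^*$, so $f(x^P)\ge f^*-2\delta^2$ by Lemma 2.1(b). By Lemma 4.1, $P$ meets $E=\mathbb B(x^*,r\delta^2)$ for some $x^*\in X^*$. Fix $x^*$, and consider the tree $\mathcal T_E$ from the proof of Lemma 2.2. We show that each path in it contains boundedly many nodes of $\mathcal L_i$ and boundedly many splitting nodes. Only splitting nodes have two children in $\mathcal T_E$, so the second bound limits the number of its leaves, and the theorem follows.

*Nodes of $\mathcal L_i$.* By strong convexity, a cell of scale $i'$ lies within distance $\sqrt{2/\mu}\,\delta_{i'}$ of each of its current tangent points. So a cell of scale $i$ has diameter at most $C\delta$. By (5) and Assumption 1, the new tangent points of one function along a chain in $\mathcal L_i$ are at least $\delta/\sqrt8$ apart. Their number is therefore bounded.

*Splitting nodes.* Fix $k$. Let $P_1,P_2,\dots$ be the splitting nodes of the path that refine $f_k$, in order, omitting the last node of the path. If $P_b$ has scale $i_b$, put $d_b=\delta_{i_b}\ge\delta$.

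Let $z$ and $z'$ be the new and the old tangent point at $P_b$, and let $\lambda=\lambda_{P_b}$. Then

$$\min\{\lambda(z),-\lambda(z')\}\ge\tfrac\mu2\|z-z'\|^2,\qquad\|\nabla\lambda\|\le\|z-z'\|,\qquad\tfrac12\|z-z'\|^2\ge\lambda(z)\ge\tfrac18d_b^2.$$

So $z$ and $z'$ lie on opposite sides of $H_{P_b}$, each at distance at least $\mu d_b/4$ from it. Let $y_b$ be the one on the side that the path does not enter. Let $\nu_b$ be the unit normal of $H_{P_b}$ pointing to that side, and put $u_b=(y_b-x^*)/d_b$. Both $P_b$ and $H_{P_b}$ meet $E$, so

$$\|u_b\|\le C,\qquad\nu_b^\top u_b\ge\frac\mu4-\frac{r\delta^2}{d_b}\ge\frac{3\mu}{16}.$$

Now let $c>b$. The point $y_c$ is either the tangent point of $f_k$ in the child of $P_b$ on the path, or a later tangent point, chosen inside that child. In both cases it lies on the side of $H_{P_b}$ that the path enters. Hence

$$\nu_b^\top u_c\le\frac{r\delta^2}{d_c}\le\frac\mu{16}.$$

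The vectors $u_b$ are thus at least $\mu/8$ apart and lie in a fixed ball. Their number is bounded. ∎

Numerical Instance 1 shows that strong convexity cannot be weakened to convexity, even for quadratic functions.

## 5 Concluding Remarks

For smooth candidate functions, the G2B2 branching rule approximates on all of $X$ with $O(\epsilon^{-n/2})$ cells. The algorithm reaches an $\epsilon$-accurate upper bound with worst-case exponent $\max\{n/3,(n-1)/2\}$, and it converges linearly under strong convexity. These bounds count iterations, each of which uses at most $2K$ oracle calls and two linear programs. They do not bound the cost of the oracle.

Three questions remain open. We do not know whether the factor $\epsilon^{-\eta}$ in Theorem 3.1 can be removed. Without a good initial incumbent, we have shown only that the worst-case exponent of $T$ for $q=2$ lies between $\max\{n/3,(n-1)/2\}$ and $n/2$. Finally, we do not claim that the exponents for $q<2$ are sharp. In particular, the order $\epsilon^{-n/2}$ may hold for all Lipschitz convex functions.
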